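# The cost of near-optimality robustness for multilevel problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A near-optimal robust multilevel problem protects upper levels against responses that are optimal only up to a tolerance $\delta$. We determine the cost of this protection for problems with $s+1$ levels and a fixed number of bounded variables.

Integer linear problems without protection are polynomial for $s=1$ and $\Sigma_{s-1}^P$-complete for $s\ge2$. They become $\Sigma_s^P$-complete if the bottom level has at least two variables and the level directly above is protected against it. A knapsack with two item types suffices as the bottom level. In every other case the complexity is unchanged.

We then consider pricing problems, which have continuous upper levels, bilinear objectives and an integer bottom level with an independent feasible set. Their optimistic and pessimistic versions are polynomial for every fixed $s$. Protecting the objectives with any $\delta>0$ makes them $\Sigma_s^P$-complete, already with $5s+7$ variables and $O(s)$ constraints.

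## 1 Introduction

In a multilevel optimization problem, decision-makers act in sequence, and each predicts the reactions of those who follow. The standard model assumes that all reactions are exactly optimal. Near-optimality robustness [2] drops this assumption. A level must then remain feasible, or evaluate its objective, under every reaction within a tolerance $\delta$ of optimality. The problem without this protection is called the *canonical* problem.

Besançon, Anjos and Brotcorne [1] asked whether the protection makes a problem harder. They studied lower levels whose complexity is unaffected by a change of objective and an additional linear constraint, so that a worst near-optimal reaction is as easy to find as an optimal one. Under this condition they gave the robust and canonical problems the same upper bound in the polynomial hierarchy, and raised the prospect of equally efficient algorithms for the two.

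A common upper bound settles the question only when it is tight for the canonical problem. We study a basic setting in which it is not, that of a fixed number of bounded variables. Here the condition of [1] holds for integer linear bottom levels by Lenstra's algorithm, and canonical integer bilevel problems are polynomial. We obtain two classifications for problems with $s+1$ levels and data encoded in binary.

The first concerns integer linear problems (Theorem 2). It covers every fixed distribution of the variables among the levels and every choice of who is protected against whom. The canonical problem is $\Sigma_{s-1}^P$-complete for $s\ge2$. The robust problem is $\Sigma_s^P$-complete if level $s$ is protected against a bottom level with at least two variables, and otherwise has the canonical complexity. In particular, the robust bilevel problem is $\mathcal{NP}$-complete when the leader only chooses the capacity of a knapsack with two item types (Theorem 1).

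The second concerns pricing problems, in which continuous upper levels set the objective of an integer bottom level and all objectives are bilinear. In fixed dimension, the optimistic and pessimistic problems are in $\mathcal P$ for every fixed $s$ (Theorem 3). With protected objectives and any positive tolerance, the problem is $\Sigma_s^P$-complete, even when the numbers of variables and constraints depend only on $s$ (Theorem 4). Unless the hierarchy collapses, there is thus no bound on the number of its levels that a single near-optimal decision-maker can add, even if all adversarial problems are polynomial.

Section 2 defines the model and reviews earlier work. Sections 3 and 4 treat integer linear problems with two levels and with any number of levels. Section 5 treats pricing problems, and Section 6 concludes.

## 2 Background on near-optimality robustness and optimization in fixed dimension

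We write $[\![n]\!]=\{1,\dots,n\}$. The fractional part of a real number $a$ is $\operatorname{frac}(a)$, and its distance to the nearest integer is $\|a\|$. The maximum norm of a vector $u$ is $|u|_\infty$. The polynomial hierarchy consists of $\Sigma_0^P=\mathcal P$ and $\Sigma_{k+1}^P=\mathcal{NP}^{\Sigma_k^P}$, and $\Pi_k^P$ is the class of complements of $\Sigma_k^P$.

Let $s\ge1$. Level $i\in[\![s+1]\!]$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ to minimize $F_i(w)$ subject to a system $G_i(w)\le0$, where $w=(x_1,\dots,x_{s+1})$. The decisions that precede it form the prefix $w_{<i}=(x_1,\dots,x_{i-1})$. Level $s+1$ is the bottom level.

An *anticipation pattern* is a set $\mathcal A$ of pairs $(i,j)$ with $i<j$. Such a pair means that level $i$ protects its constraints against deviations of level $j$. Starting from $\mathcal S_{s+2}=\mathcal X_1\times\dots\times\mathcal X_{s+1}$, the feasible, optimal and near-optimal sets of levels $i=s+1,\dots,1$ are

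$$
\begin{aligned}
\mathcal F_i&=\{w\in\mathcal S_{i+1} : G_i(w)\le0,\ \ G_i(z)\le0\ \text{ whenever } (i,j)\in\mathcal A,\ z\in\mathcal Z_j(w;\delta)\},\\
\mathcal S_i&=\{w\in\mathcal F_i : F_i(w)\le F_i(w')\ \text{ for all } w'\in\mathcal F_i \text{ with } w'_{<i}=w_{<i}\},\\
\mathcal Z_i(w;\delta)&=\{z\in\mathcal F_i : z_{<i}=w_{<i},\ F_i(z)\le F_i(w)+\delta\}\qquad(w\in\mathcal S_i).
\end{aligned}\tag{1}
$$

The decision problem asks whether some $w\in\mathcal F_1$ has $F_1(w)\le\Gamma$ for a given bound $\Gamma$.

The empty pattern gives the canonical, or optimistic, problem. For $s=1$, the pattern $\{(1,2)\}$ gives the near-optimal robust bilevel problem (NORBiP) of [2], which for $\delta=0$ is the pessimistic problem of [3]. For general $s$, the patterns $\{(1,2)\}$ and $\{(i,s+1):i\le s\}$ correspond to the problems $\mathrm{NOMIMLP}_s$ and $\mathrm{GNORMP}_s$ of [1].

A problem is *integer linear* if each $\mathcal X_i$ is the set of integer points of a bounded box given in the input, and all $F_i$ and $G_i$ are affine. *Fixed dimension* means that $s$ and all $n_i$ are constants. All data, including $\delta\ge0$, are rational and encoded in binary.

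We now review related results. In variable dimension, Jeroslow [4] proved that multilevel linear and binary problems are hard for successive levels of the hierarchy. Sugishita and Carvalho proved matching upper bounds for multilevel linear problems [5] and for bilevel problems with general integer variables [6]. In fixed dimension, canonical integer bilevel problems are polynomial by a theorem of Köppe, Queyranne and Ryan [7], which was extended to unbounded variables in [6]. We use the following classical algorithms.

**Proposition 1.** *When the number of variables is fixed, the following tasks take polynomial time:*

1. *solving an integer linear program [8];*
2. *deciding, for a rational polyhedron $P$ and a rational system $A(u,y)\le a$, whether the system has an integer solution $y$ for every integer point $u\in P$ [9, 10];*
3. *listing the vertices of the convex hull of the integer points of a rational polytope [11, 12].*

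By the first item, integer linear bottom levels of fixed dimension belong to the class $\mathcal P^*[\mathcal H_L]$ of [1]. The bound $\Sigma_s^P$ below is therefore the one that [1] leads one to expect. We show that it is attained by robust problems whose canonical versions lie lower.

Hardness in fixed dimension is known for quantified sentences over the integers. Schöning [13] treated arbitrary Boolean combinations of inequalities. Nguyen and Pak treated systems of inequalities [14] and, using continued fractions, formulas with a bounded number of inequalities [15].

The work closest to our Section 3 is [14, Section 6]. It encodes simultaneous Diophantine approximation, which is hard by a theorem of Lagarias [16], in two nested three-dimensional polytopes. Read as a bilevel problem, that construction already makes it hard to protect a leader against all feasible points of a two-variable follower with many constraints. Our follower has one knapsack constraint and a unique optimum.

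Finally, Gan, Han, Wu and Xu [17] proved that commitment against a $\delta$-optimal follower is $\mathcal{NP}$-hard in bimatrix games, where the exact problem is polynomial. That separation concerns two levels and a dimension that grows with the input.

## 3 Complexity of near-optimal robust integer bilevel problems

We begin with the tractable cases. The proof applies the method of [7] to the follower together with its adversarial copies from [2].

**Lemma 1.** *Consider an integer linear bilevel problem in fixed dimension and an additional system of linear inequalities in $w$. Whether some $w\in\mathcal F_1$ satisfies this system can be decided in polynomial time in each of the following cases:*

1. *$\mathcal A=\emptyset$;*
2. *the number of rows of $G_1$ is bounded by a constant;*
3. *$n_2=1$;*
4. *$n_2=2$, $\delta=0$, and $F_2$ depends on $x_2$.*

*Proof.* Write $w=(x,v)$. Let $Y(x)$ be the feasible set of the follower, and let $f^\top y$ be the part of its objective that depends on its own variables. Scale $f$ and $\delta$ so that $f$ is integral.

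In each case we can assign to every protected row one of boundedly many integer vectors $h_1,\dots,h_\nu$, so that any maximizer of $h_l^\top y$ over the near-optimal set is a worst case for the rows assigned to $h_l$. Case 1 needs no vector. In case 2 we scale the coefficient vectors of the rows, and in case 3 we take $\pm1$. In case 4 the optimal set lies on a line orthogonal to $f$, and we take two opposite directions of this line.

Consider the integer points $(x,v,z_1,\dots,z_\nu)$ such that:

- $x\in\mathcal X_1$, $v\in Y(x)$, and $(x,v)$ satisfies $G_1\le0$ and the additional system;
- $z_l\in Y(x)$, $f^\top z_l\le f^\top v+\delta$, and $(x,z_l)$ satisfies the rows assigned to $h_l$.

They are the integer points of a polytope of fixed dimension. For each of them, form the following system in integer variables $y_0,\dots,y_\nu$:

$$
y_0,\dots,y_\nu\in Y(x),\qquad f^\top y_l\le f^\top v+\delta\quad(l\in[\![\nu]\!]),
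$$
$$
f^\top y_0-\sum_{l=1}^\nu h_l^\top y_l\le f^\top v-\sum_{l=1}^\nu h_l^\top z_l-1 .
$$

Only the last inequality couples the $y_l$. Hence the system is infeasible exactly when $v$ is optimal and each $z_l$ maximizes $h_l^\top y$ over the near-optimal set. The answer is positive if and only if this happens for some $(x,v,z_1,\dots,z_\nu)$, which Proposition 1(2) decides. ∎

All our reductions start from the same game. We define it for any number of players, so that the constructions of this section can be reused.

**Definition 1.** An *$r$-player equation game* consists of a positive integer $U$, a vector $c\in\mathbb Z^N$ and an affine function $g$ with integer coefficients, such that

$$\mathcal B(x)=\{b\in\{0,1\}^N : c^\top b=g(x)\}$$

is nonempty for every $x\in\{0,\dots,U\}^{r-1}$. Players $1,\dots,r-1$ choose $x_1,\dots,x_{r-1}$ in turn, and then player $r$ chooses $b\in\mathcal B(x)$. Put $\chi_i=(-1)^{r-i}$. Player $i$ wins if $2b_1-1=\chi_i$.

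A number $\phi$ is *correct for $x$* if $\phi\ge1$ when some $b\in\mathcal B(x)$ has $b_1=1$, and $\phi\le-1$ otherwise.

**Lemma 2.** *For fixed $r\ge1$, it is $\Sigma_r^P$-hard to decide whether player 1 can force a win.*

*Proof.* Take a sentence with $r$ alternating quantifier blocks $u_1,\dots,u_r$, the last one existential, followed by a 3-CNF formula. Deciding its truth is $\Sigma_r^P$-complete for odd $r$ and $\Pi_r^P$-complete for even $r$ [18, 19].

Let each block have $k$ bits and put $U=2^k-1$. The vector $b$ consists of a new bit $b_1$, all blocks $u_i$, and two slack bits $\sigma,\sigma'$ per clause. For $i<r$, impose $x_i=\sum_l2^{l-1}u_{il}$. For each clause, require its number of true literals to equal $b_1+\sigma+2\sigma'$.

These equations are always solvable with $b_1=0$. They are solvable with $b_1=1$ exactly when the blocks encoded by $x$ extend to a satisfying assignment. Write them as $e_l(x,b)=0$, with $|e_l|<D$ on the domain for an integer $D$. They are then equivalent to the single equation $\sum_lD^le_l(x,b)=0$.

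For odd $r$, player 1 wins exactly when the sentence is true. For even $r$, player 1 wins exactly when it is false. ∎

We next replace the last move by a simultaneous approximation problem in one real variable, in the spirit of [16]. We need a gap of a factor of two.

**Definition 2.** A *test system* consists of rational affine functions $\ell_1,\dots,\ell_m$ of $(x,\xi)$ with $m\ge1$, a rational $\varepsilon\in(0,1/100]$, and a positive integer $W$. A finite set $\Xi\subset[-\frac18,\frac18]$ is *faithful for $x$* if:

- **(F1)** every $\xi\in\Xi$ satisfies $\max_k\|\ell_k(x,\xi)\|\le2\varepsilon$;
- **(F2)** $\Xi$ meets every closed interval of length $1/W$ in $[-\frac18,\frac18]$ throughout which $\max_k\|\ell_k(x,\xi)\|\le\varepsilon$.

**Lemma 3.** *Given an equation game, one can compute in polynomial time a test system and an affine function $\pi(\xi)$ with the following property. For every $x\in\{0,\dots,U\}^{r-1}$, every set $\Xi$ faithful for $x$ is nonempty, and $\max_\Xi\pi$ is correct for $x$.*

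*Proof.* Put $C=1+\sum_j|c_j|+\max_x|g(x)|$ and

$$R=100C,\qquad \varepsilon=0.6/R,\qquad W=R^{N+1},\qquad \pi(\xi)=4R\xi-2 .$$

The tests are

$$
R^N\xi,\qquad R^{j-1}\xi-\frac1{2R}\quad(j\in[\![N]\!]),\qquad 2\sum_{j=1}^Nc_jR^{j-1}\xi-\frac{2g(x)}R .
$$

If $\|R^N\xi\|\le2\varepsilon$, we can write

$$\xi=a+\sum_{j=1}^N b_jR^{-j}+eR^{-N},\qquad a\in\mathbb Z,\quad b_j\in\{0,\dots,R-1\},\quad|e|\le2\varepsilon .$$

Whenever $b_{j+1},\dots,b_N$ are binary,

$$R^{j-1}\xi\equiv\frac{b_j+\rho_j}R\pmod 1,\qquad|\rho_j|\le\frac1{R-1}+2\varepsilon\le\frac{0.03}C .$$

The distance of the $j$-th middle test to $\mathbb Z$ is then at most $0.53/R$ if $b_j\in\{0,1\}$, and at least $1.47/R$ otherwise. When all digits are binary, the last test is congruent to

$$\frac2R\Big(c^\top b-g(x)+\sum_jc_j\rho_j\Big).$$

This number has absolute value below $1/2$. Its distance to $\mathbb Z$ is at most $0.06/R$ if $c^\top b=g(x)$, and at least $1.94/R$ otherwise.

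Let $\xi\in\Xi$. By (F1) and downward induction on $j$, its digits form a vector $b\in\mathcal B(x)$. Since $|\xi|\le1/8$, we have $a=0$. Hence $\pi(\xi)=4b_1-2+4\rho_1$, which is at least $1$ if $b_1=1$ and at most $-1$ if $b_1=0$.

Conversely, let $b\in\mathcal B(x)$. The points with digits $b$, $a=0$ and $|e|\le1/(2R)$ form an interval of length $1/W$ in $[-\frac18,\frac18]$. On it, all tests are within $\varepsilon$ of $\mathbb Z$. By (F2), $\Xi$ contains a point with digits $b$. The two directions together prove the lemma. ∎

The next lemma is the main construction. It shows that the integer hull of a knapsack with two item types, as the capacity varies, can carry out any test system.

**Lemma 4.** *Given a test system and $U$, one can compute in polynomial time positive integers $M,M'$ with $0.98M\le M'<M$ and, for any integer $T\ge2M$, a linear system $G(x,t,y)\le0$ with the following property. Put*

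$$\mathcal K(t)=\{y\in\mathbb Z_+^2 : My_1+M'y_2\le t\},\qquad \xi(t)=\frac tM-T-\frac12 .$$

*Let $Z(t)$ be any sets with $\{y\in\mathcal K(t):y_1\ge T-2M\}\subseteq Z(t)\subseteq\mathcal K(t)$. Then, for every $x\in\{0,\dots,U\}^{r-1}$, the set*

$$\Xi=\{\xi(t) : t\in\mathbb Z,\ |\xi(t)|\le\tfrac18,\ G(x,t,y)\le0\ \text{ for all } y\in Z(t)\}$$

*is faithful for $x$.*

*Proof.* Put $n=m+2$ and renumber the tests as $\ell_2,\dots,\ell_{n-1}$. Let $\Lambda\ge1$ be an integer bound on all $|\ell_j|$ for $x\in[0,U]^{r-1}$ and $|\xi|\le1/8$. Put $B=100\Lambda W$, which is even.

*Step 1: coordinates.* Define

$$q_0=0,\quad q_1=1,\quad q_{j+1}=Bq_j-q_{j-1},\qquad M=q_n,\quad M'=q_n-q_{n-1}.$$

These numbers have polynomial size and satisfy $q_{j+1}\ge(B-1)q_j$, which gives the bounds on $M'$. Define linear forms in $y$ by

$$\omega_0=y_2,\qquad \omega_1=y_1+y_2,\qquad \omega_{j+1}=B\omega_j-\omega_{j-1}.$$

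Then $\omega_n=q_n\omega_1-q_{n-1}\omega_0=My_1+M'y_2$. Each map $y\mapsto(\omega_j,\omega_{j+1})$ is a bijection of $\mathbb Z^2$.

Put $e_j=\omega_j-tq_j/M$. This sequence satisfies the same recurrence, with $e_0=y_2$ and $e_n=My_1+M'y_2-t$. For $0\le j\le n-1$,

$$e_0=q_{j+1}e_j-q_je_{j+1},\qquad e_n=q_{n-j}e_{j+1}-q_{n-j-1}e_j .\tag{2}$$

Indeed, the recurrence shows that the right-hand sides do not depend on $j$, and they can be evaluated at $j=0$ and $j=n-1$. Points of $\mathcal K(t)$ have $e_0\ge0$ and $e_n\le0$.

For an integer $t$ with $|\xi(t)|\le1/8$, put $\theta_j=\operatorname{frac}(tq_j/M)$. Then $\theta_1=\frac12+\xi(t)$ and $\theta_n=0$. For integer $y$, we have $e_j\equiv-\theta_j\pmod1$.

*Step 2: worst cases.* For $j\in[\![n-1]\!]$, let $y^j$ be the integer point with

$$e_j=1-\theta_j,\qquad e_{j+1}=-\theta_{j+1}.$$

By (2), it has $0\le y_2\le2M$ and $e_n\le0$. Running the recurrence backwards gives $e_1\ge\dots\ge e_j>0$. Thus $y_1=t/M+e_1-y_2\ge T-2M\ge0$, and $y^j\in Z(t)$.

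Suppose that $\theta_1,\dots,\theta_{n-1}\in[\frac14,\frac34]$, and let $(\alpha,\beta)\in\{(1,8),(8,1)\}$. We claim that $y^j$ maximizes $\alpha e_{j+1}-\beta e_j$ over $\mathcal K(t)$. The value at $y^j$ is at least $-9$. Every point of $\mathcal K(t)$ falls under one of three cases.

- If $e_j>0\ge e_{j+1}$, then $e_j\ge1-\theta_j$ and $e_{j+1}\le-\theta_{j+1}$. The value is at most that of $y^j$.
- If $e_j\le0$, then $e_j\le-1/4$. The first identity in (2) gives $e_{j+1}\le(B-1)e_j$. The value is at most $-(B-9)/4<-9$.
- If $e_{j+1}>0$, then $j+1<n$ and $e_{j+1}\ge1/4$. The second identity gives $e_j\ge(B-1)e_{j+1}$. The value is again at most $-(B-9)/4$.

This proves the claim.

*Step 3: the inequalities.* For $u\in\mathbb R^n$ and $2\le j\le n-1$, put $(\Delta u)_j=Bu_j-u_{j-1}-u_{j+1}$. Considering an entry of largest absolute value shows that

$$(B-2)|u|_\infty\le|\Delta u|_\infty\le(B+2)|u|_\infty\qquad\text{if }u_1=u_n=0 .\tag{3}$$

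The linear system

$$\lambda_1=\tfrac12+\xi,\qquad\lambda_n=0,\qquad(\Delta\lambda)_j=\tfrac B2+\ell_j(x,\xi)$$

therefore has a unique solution $\lambda$. It is affine in $(x,\xi)$, and its coefficients can be computed in polynomial time.

For $|\xi|\le1/8$, apply (3) to the vector with interior entries $\lambda_j-\frac12$ and end entries zero. This gives $|\lambda_j-\frac12|\le(\Lambda+2)/(B-2)$ for $2\le j\le n-1$. Hence

$$\lambda_1,\dots,\lambda_{n-1}\in[\tfrac38,\tfrac58].\tag{4}$$

Put $\eta=9\varepsilon/(B-2)$ and evaluate $\lambda$ at $\xi=\xi(t)$. The system $G\le0$ is

$$\alpha e_{j+1}-\beta e_j\le-\alpha\lambda_{j+1}-\beta(1-\lambda_j)+\eta,\qquad j\in[\![n-1]\!],\ (\alpha,\beta)\in\{(1,8),(8,1)\}.\tag{5}$$

It is linear in $(x,t,y)$. Let $d=\theta-\lambda$, so that $d_1=d_n=0$. At $y^j$, the inequalities of index $j$ read

$$\beta d_j-\alpha d_{j+1}\le\eta .\tag{6}$$

*Step 4: proof of (F1).* If $\xi(t)\in\Xi$, then (6) holds for all $j$ and both pairs $(\alpha,\beta)$. For $2\le j\le n-1$, this gives $8d_j\le\eta+d_{j+1}$ and $-8d_j\le\eta-d_{j-1}$. Hence $|d|_\infty\le\eta/7$.

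The vector $\Delta\theta$ is integral and $B$ is even, so $\ell_j\equiv-(\Delta d)_j\pmod1$. By (3),

$$\|\ell_j(x,\xi(t))\|\le\frac97\cdot\frac{B+2}{B-2}\,\varepsilon\le2\varepsilon .$$

*Step 5: proof of (F2).* Let $I$ be an interval as in (F2). By continuity, there are integers $k_j$ with $|\ell_j(x,\xi)-k_j|\le\varepsilon$ throughout $I$. For $\xi\in I$, let $\vartheta$ solve

$$\vartheta_1=\tfrac12+\xi,\qquad\vartheta_n=0,\qquad(\Delta\vartheta)_j=\tfrac B2+k_j .$$

By (3), $|\vartheta-\lambda|_\infty\le\varepsilon/(B-2)$. By (4), it follows that $\vartheta_1,\dots,\vartheta_{n-1}\in[\frac14,\frac34]$.

Between the endpoints of $I$, the affine function $B\vartheta_1-\vartheta_2$ increases by at least $B/W-\frac12>1$. Choose $\xi\in I$ at which it is an integer. Then $\vartheta_2\equiv B\vartheta_1$ and $\vartheta_{j+1}\equiv B\vartheta_j-\vartheta_{j-1}$ modulo 1. Thus $\vartheta_j\equiv q_j\vartheta_1$ for all $j\in[\![n]\!]$.

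The case $j=n$ shows that $t=M(T+\vartheta_1)$ is an integer. For this capacity, $\xi(t)=\xi$ and $\theta=\vartheta$. Hence $|d|_\infty\le\varepsilon/(B-2)$, and (6) holds. By Step 2, the inequalities (5) hold on all of $\mathcal K(t)$. Therefore $\xi\in\Xi\cap I$. ∎

**Theorem 1.** *For every fixed $\delta>0$, the integer linear problem (NORBiP) with $n_1=1$ and $n_2=2$ is $\mathcal{NP}$-complete. This holds even when the lower level is a knapsack problem with two item types and a unique optimum, and the upper-level variable is its capacity. On such instances, it is $\mathcal{NP}$-hard to distinguish infeasibility at tolerance $\delta$ from feasibility at every tolerance.*

*Proof.* For membership, guess $w$ and solve the lower-level and adversarial problems by Proposition 1(1).

For hardness, apply Lemmas 3 and 4 to an equation game. For a parameter $x$, consider the following bilevel problem, with its constraints $G\le0$ protected:

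$$
\begin{aligned}
\min_{t,v}\quad&-\pi(\xi(t))\\
\text{s.t.}\quad& t\in\mathbb Z,\quad|\xi(t)|\le\tfrac18,\quad G(x,t,v)\le0,\\
&v\in\operatorname*{arg\,max}_{y\in\mathcal K(t)}\ \frac{\delta}{4M}(2y_1+y_2).
\end{aligned}\tag{7}
$$

All sets $\mathcal K(t)$ that occur lie in the box $[0,2T]^2$.

Since $T+\frac38\le t/M\le T+\frac58$, the unique lower-level optimum is $(T,0)$. Indeed, $y_2=0$ forces $y_1\le T$, and $y_2=1$ forces $y_1\le T-1$. For $y_2\ge2$, we have $2y_1+y_2\le2T+\frac54-0.96y_2<2T$.

Every $y\in\mathcal K(t)$ with $y_1\ge T-2M$ is therefore near-optimal. By Lemma 4, the robust feasible capacities give a faithful set. By Lemma 3, the robust problem (7) is feasible, and its optimal value of $\pi$ is correct for $x$.

Now take $r=1$, so that there is no parameter, and add the bound $\pi(\xi(t))\ge1$. If the player loses, the instance is infeasible. If the player wins, Lemma 4 with $Z(t)=\mathcal K(t)$ gives a capacity that is feasible for every tolerance. Lemma 2 completes the proof. ∎

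The ratio of the tolerance to the follower's optimal value in (7) is $2M/T$, which can be made arbitrarily small. At $\delta=0$, the same class of problems is polynomial by Lemma 1. The hardness thus comes from near-optimality itself rather than from pessimistic tie-breaking.

## 4 Complexity of near-optimal robust integer multilevel problems

We now let additional levels play the first $r-1$ moves of the game. The following lemma also allows these levels to be continuous, which is needed in Section 5. We write $\hat x$ for the integer vector nearest to $x$.

**Lemma 5.** *Consider an $r$-player equation game and a multilevel problem with at least $r$ levels. Let $\pi$ be a function of $w$, and let $\kappa>0$ and $0<\tau<1/2$ satisfy $2|\pi|<\kappa\tau$ everywhere. Assume the following.*

1. *Each level $i<r$ has one integer or continuous variable $x_i\in[0,U]$, no constraints, and the objective $-\chi_i\pi+\kappa\|x_i\|$.*
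2. *If $x=(x_1,\dots,x_{r-1})$ has $\|x_i\|\le\tau$ for all $i$, then level $r$ has an optimal solution with prefix $x$. All such solutions have $\pi=\phi(\hat x)$ and objective value $-\phi(\hat x)$, where $\phi(\hat x)$ is correct for $\hat x$.*

*Then the decision problem with $\Gamma=-1$ has a positive answer if and only if player 1 can force a win.*

*Proof.* Put $\phi_r=\phi$. Obtain $\phi_i$ from $\phi_{i+1}$ by maximizing over its last argument in $\{0,\dots,U\}$ if $\chi_i=1$, and by minimizing otherwise.

We show by downward induction that, after any prefix $w_{<i}$ within $\tau$ of an integer vector, level $i$ has an optimal solution, and all its optimal solutions have $\pi=\phi_i(\hat w_{<i})$ and objective value $-\chi_i\pi$. For $i=r$ this is the second assumption.

Let $i<r$. By induction, every choice with $\|x_i\|\le\tau$ is feasible and has value

$$-\chi_i\phi_{i+1}(\hat w_{<i},\hat x_i)+\kappa\|x_i\|.$$

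A feasible point with $\|x_i\|>\tau$ has value above $\kappa\tau/2$, whereas integer choices have value below $\kappa\tau/2$. The optimal choices are therefore exactly the integers that maximize $\chi_i\phi_{i+1}$. This completes the induction.

The optimal value of level 1 is $-\chi_1\phi_1$. Since $\phi$ is correct, we have $|\phi_1|\ge1$, and the sign of $\phi_1$ is the outcome $2b_1-1$ of optimal play. ∎

For integer variables, the term $\kappa\|x_i\|$ vanishes. The objectives are then simply $-\chi_i\pi$, and $\kappa$ can be taken as large as required.

**Theorem 2.** *Fix $s\ge1$, positive integers $n_1,\dots,n_{s+1}$, and an anticipation pattern $\mathcal A$. Consider the integer linear problems with these parameters.*

1. *If $(s,s+1)\in\mathcal A$ and $n_{s+1}\ge2$, the decision problem is $\Sigma_s^P$-complete. Hardness holds for every fixed $\delta>0$, with a two-item knapsack as the bottom level.*
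2. *Otherwise, and in particular for the canonical problem, it is in $\mathcal P$ if $s=1$ and is $\Sigma_{s-1}^P$-complete if $s\ge2$.*

*For every pattern, the problem is in $\Sigma_{s-1}^P$ when the number of rows of $G_s$ is bounded by a constant. The same holds when $n_{s+1}=2$, $\delta=0$ and $F_{s+1}$ depends on $x_{s+1}$.*

*Proof. Membership.* Let $Q_i$ be the following problem: given a prefix $w_{<i}$ and additional linear inequalities, does some point of $\mathcal F_i$ with this prefix satisfy them? Strict inequalities are allowed, since all variables are integer.

To solve $Q_i$, guess $w$, which has polynomial size because the domains are bounded. Then carry out the following steps.

1. Check the domains, the prefix, the additional inequalities, and $G_k(w)\le0$ for all $k\ge i$.
2. For each $j>i$, use $Q_j$ to check that no point of $\mathcal F_j$ with prefix $w_{<j}$ has a smaller value of $F_j$.
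3. For each $(k,j)\in\mathcal A$ with $k\ge i$, and each row of $G_k$, use $Q_j$ to check that no point of $\mathcal Z_j(w;\delta)$ violates the row.

This is the verification scheme of [1]. It places $Q_i$ in $\mathcal{NP}$ with oracles for $Q_{i+1},\dots,Q_{s+1}$. Since $Q_{s+1}\in\mathcal P$ by Proposition 1(1), we obtain $Q_1\in\Sigma_s^P$.

Once $w_{<s}$ is fixed, the last two levels form a bilevel problem. In every case for which the theorem claims the smaller class, Lemma 1 gives $Q_s\in\mathcal P$. It follows that $Q_1\in\Sigma_{s-1}^P$.

*Hardness in case 1.* In both hardness proofs, unused variables are fixed at zero by their boxes. Take a game with $r=s$ players. Let the last two levels be those of (7). Each level $i<s$ chooses $x_i\in\{0,\dots,U\}$ and minimizes $-\chi_i\pi(\xi(t))$.

These levels have no constraints, so the pairs of $\mathcal A$ other than $(s,s+1)$ have no effect. The proof of Theorem 1 verifies the second assumption of Lemma 5. Lemmas 2 and 5 give $\Sigma_s^P$-hardness.

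*Hardness in case 2.* Let $s\ge2$. Take a game with $r=s-1$ players and its test system from Lemma 3. Level $s-1$ chooses an integer $t$ with $|t|\le W/8$, and we put $\xi=t/W$. Define

$$u_0=\tfrac12,\qquad u_k=\ell_k(x,\xi)+\varepsilon\quad(k\in[\![m]\!]).$$

Call $k$ *flagged* if $\operatorname{frac}(u_k)\ge3\varepsilon$. The index $0$ is always flagged. An index $k\ge1$ with $\|\ell_k\|\le\varepsilon$ is not flagged, and an index that is not flagged has $\|\ell_k\|\le2\varepsilon$. Hence the values $t/W$ for which only $0$ is flagged form a faithful set.

The last two levels search for a flagged index. Following an idea of [14, Section 6], we place the tests along a concave curve. Choose an integer $J>2\max|u_k|$, where the maximum is over all indices and the whole domain. Define the affine functions

$$A_h(x,t,k)=u_h+J(h^2-2hk),\qquad h=0,\dots,m .$$

Since $A_h=u_h+J(h-k)^2-Jk^2$, we have $\min_hA_h=u_k-Jk^2$ for every $k\in\{0,\dots,m\}$.

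Level $s$ chooses $k\in\{0,\dots,m\}$. The bottom level maximizes $(\delta+1)y$ over the integers $y\in[-J(m^2+1),J]$, subject to $y\le A_h$ for all $h$. Its only near-optimal solution is

$$v=\lfloor u_k\rfloor-Jk^2 .$$

Level $s$ maximizes $k$ subject to $v\le A_h-3\varepsilon$ for all $h$. These constraints hold exactly when $k$ is flagged, so level $s$ returns the largest flagged index.

Level $s-1$ minimizes $-\pi(\xi)+J'k$, where $J'>2\max|\pi|$. Its optimal solutions have $k=0$ and maximize $\pi$ over the faithful set. Each level $i<s-1$ chooses $x_i\in\{0,\dots,U\}$ and minimizes $-\chi_i\pi$.

No level above $s$ has constraints, and the near-optimal sets of the bottom level are singletons. The pattern therefore has no effect. Lemmas 2, 3 and 5 give $\Sigma_{s-1}^P$-hardness. ∎

For example, a canonical trilevel problem with one integer variable per level is $\mathcal{NP}$-complete, and it stays in $\mathcal{NP}$ in any fixed dimension. Protecting the top level leaves it in $\mathcal{NP}$. Protecting the middle level against a bottom level with two variables makes it $\Sigma_2^P$-complete.

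## 5 Complexity of near-optimal robust multilevel pricing problems

In the linear setting, robustness costs at most one level of the hierarchy, and only when the number of constraints is unbounded. Neither limitation remains when the upper levels act on the objective of the bottom level.

In a *pricing problem*, the sets $\mathcal X_1,\dots,\mathcal X_s$ are rational polytopes, and the upper-level variables $x=(x_1,\dots,x_s)$ are continuous. The bottom level chooses $y$ from the nonempty set $\mathcal Y$ of integer points of a rational polytope that does not depend on $x$. There are no other constraints. The objectives $F_1,\dots,F_s$ and $f=F_{s+1}$ are *bi-affine*: each is the sum of an affine function and a term $x^\top Dy$. A leader who earns $x^\top y$ from a follower with cost $(c+x)^\top y$ is the standard example.

Protection now applies to the objectives, as in the problem (NORBiP-Alt) of [1]. The *near-optimal robust version* replaces each $F_i$ with $i\le s$ in (1) by

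$$
\bar F_i(x)=\max_{z\in\mathcal Z(x;\delta)}F_i(x,z),\qquad
\mathcal Z(x;\delta)=\Big\{z\in\mathcal Y : f(x,z)\le\min_{y\in\mathcal Y}f(x,y)+\delta\Big\}.
$$

For $\delta=0$, this is the pessimistic version. These objectives depend only on $x$, so we regard the sets $\mathcal S_i$ of this version as sets of vectors $x$, with $\mathcal S_{s+1}=\mathcal X_1\times\dots\times\mathcal X_s$. As in (1), a decision is infeasible if it leaves the next level without an optimal solution. For rational $x$, each $\bar F_i(x)$ is computable in polynomial time by Proposition 1(1).

**Theorem 3.** *For pricing problems with $s+1$ levels in fixed dimension, the canonical and pessimistic versions are in $\mathcal P$. The near-optimal robust version is in $\Sigma_s^P$.*

*Proof.* A *cell* of a finite family $\mathcal H$ of affine functions is a nonempty set obtained by prescribing the sign, possibly zero, of each member. Unions of cells are closed under Boolean operations.

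By Fourier–Motzkin elimination, the projection of such a union along one coordinate is a union of cells of a new family. This family consists of the members of $\mathcal H$ that do not involve the coordinate, together with the functions obtained by eliminating it between two members. It has at most $|\mathcal H|^2$ members, and their sizes are polynomial in the largest size of a member of $\mathcal H$. In fixed dimension, all these operations take time polynomial in the total size of $\mathcal H$.

To pass from $\mathcal S_{i+1}$ to $\mathcal S_i$, form the set of pairs of points of $\mathcal S_{i+1}$ with the same prefix in which the second point is strictly better. Project this set onto the first point, and remove the result from $\mathcal S_{i+1}$. Over all levels, only a bounded number of eliminations are nested.

*Pessimistic version.* List the vertex set $V$ of $\operatorname{conv}\mathcal Y$ by Proposition 1(3). The set $\mathcal Z(x;0)$ consists of the integer points of a face, so $\bar F_i(x)$ is attained on $V$. Whether $\bar F_i(x')<\bar F_i(x)$ is thus determined by the signs of

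$$f(x,y)-f(x,y')-\delta,\qquad f(x',y)-f(x',y')-\delta,\qquad F_i(x',y')-F_i(x,y),\tag{8}$$

with $\delta=0$ and $y,y'\in V$. These are polynomially many affine functions of $(x,x')$. We add the functions that define the polytopes $\mathcal X_i$ and the functions $F_1(x,y)-\Gamma$. We can then compute $\mathcal S_2$ and test the bound in polynomial time.

*Canonical version.* For every $x$, the set $\{v:(x,v)\in\mathcal S_i\}$ is empty or consists of the integer points of a face of $\operatorname{conv}\mathcal Y$. This holds for $i=s+1$. It passes from $i+1$ to $i$, because a nonempty set of this kind consists of the minimizers of the affine function $F_i(x,\cdot)$ on the previous one.

Consequently, for each $(x,v)\in\mathcal S_{i+1}$, there is $v'\in V$ with $(x,v')\in\mathcal S_{i+1}$ and $F_i(x,v')\le F_i(x,v)$. We may therefore restrict both the recursion and the final test to vertices. We keep one union of cells in $x$ for each vertex, and perform the projection for each pair of vertices. This takes polynomial time.

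*Robust version.* Let $y,y'$ in (8) range over all of $\mathcal Y$. The families may now be exponentially large, but each member still has polynomial size.

A bounded cell of such a family contains a rational point of polynomial size: take the barycentre of a maximal affinely independent set of vertices of its closure. Hence a positive instance has a witness of polynomial size. Likewise, if a rational $x\in\mathcal S_{i+1}$ is not in $\mathcal S_i$, there is a better point whose size is polynomial in the sizes of $x$ and the input.

Downward induction now places membership in $\mathcal S_i$ in $\Pi_{s+1-i}^P$. Guessing $x\in\mathcal S_2$ with $\bar F_1(x)\le\Gamma$ places the decision problem in $\Sigma_s^P$. ∎

For the lower bound, we express the last move of the game by two congruences. The encoding is that of Manders and Adleman [20], with one weight enlarged so that $b_1$ can be read from the size of the encoding number.

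**Lemma 6.** *Given an equation game, one can compute in polynomial time positive integers $K,Q,a_1,\dots,a_N$ with $Q>\max_x|g(x)|$,*

$$a_1>K/2,\qquad\sum_{j\ge2}a_j\le K/8,\qquad H:=\sum_ja_j\le5K/8,$$

*and the following property. For $x\in\{0,\dots,U\}^{r-1}$, an integer $t\in[0,H]$ satisfies*

$$t(H-t)\equiv0\pmod K,\qquad t\equiv g(x)\pmod Q\tag{9}$$

*if and only if $t=a^\top b$ for some $b\in\mathcal B(x)$.*

*Proof.* Let $Q$ be the least power of two larger than $1+\sum_j|c_j|+\max_x|g(x)|$. Let $p_j$ be the $j$-th odd prime, and let $P_j$ be its least power that is at least $16NQ$. Put $K=\prod_{j=1}^NP_j$.

We take $a_j=m_jK/P_j$, with $p_j\nmid m_j$ and $a_j\equiv c_j\pmod Q$. Any $2Q$ consecutive integers contain a suitable $m_j$. Indeed, they contain two solutions of the congruence, and these differ by $Q$, so at most one is divisible by $p_j$.

Choose $m_1\in(P_1/2,\,P_1/2+2Q]$ and $m_j\in[1,2Q]$ for $j\ge2$. The stated inequalities follow from $2QK/P_j\le K/(8N)$.

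Modulo $P_j$, we have $H\equiv a_j$, and this residue is a unit. Thus $p_j$ cannot divide both $t$ and $H-t$. The first congruence in (9) therefore holds exactly when $t\equiv0$ or $t\equiv a_j\pmod{P_j}$ for each $j$. Equivalently, $t\equiv a^\top b\pmod K$ for a binary vector $b$. Both sides lie in $[0,K)$, so they are equal.

The second congruence then reads $c^\top b\equiv g(x)\pmod Q$. By the choice of $Q$, this is equivalent to $c^\top b=g(x)$. ∎

**Theorem 4.** *For every fixed $s\ge1$ and $\delta>0$, the near-optimal robust pricing problem with $n_1=\dots=n_s=1$ and $n_{s+1}=4s+7$ is $\Sigma_s^P$-complete. This holds even when $\mathcal Y$ is described by $6s+13$ inequalities and the bottom level always has a unique optimum.*

*Proof.* Membership follows from Theorem 3. For hardness, take an $s$-player game and apply Lemma 6.

Put $U_i=U$ for $i<s$ and $U_s=H$. Level $i$ chooses a real number $x_i\in[0,U_i]$. Write $t=x_s$ and $\pi=8t/K-2$, so that $|\pi|\le3$. At $t=a^\top b$, we have $\pi\ge1$ if $b_1=1$ and $\pi\le-1$ if $b_1=0$.

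*Step 1: checks.* A *check* is a bi-affine function of $x$ and of its own integer variables, which range over a box. We use the following $2s+2$ checks:

$$
\begin{aligned}
E_i^{\pm}&=\pm(x_i-u), && u\in[0,U_i],\quad i\in[\![s]\!],\\
E'&=K^2(u-t)+u(H-t)-Km-\rho, && u,m\in[0,H],\quad\rho\in[1,K-1],\\
E''&=t-g(x_1,\dots,x_{s-1})-Qm-\rho, && m\in[-1,H],\quad\rho\in[1,Q-1].
\end{aligned}
$$

At an integer $x$, all checks take integer values. Since $|u(H-t)-Km-\rho|<K^2$, a zero of $E'$ must have $u=t$. Division with remainder then shows that $E'$ has a zero exactly when the first congruence in (9) fails. Similarly, since $-Q<t-g<H+Q$, the check $E''$ has a zero exactly when the second congruence fails.

Let $\gamma$ be the sum of the absolute values of the coefficients of $g$, and put

$$\tau=\frac1{4(K^2+H+\gamma)},\qquad\kappa=\frac9\tau .$$

Moving each $x_i$ by at most $\tau$ changes $E'$ and $E''$ by at most $1/4$.

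*Step 2: the bottom level.* For each check $E_k$, with box $[l_k,h_k]$, introduce its integer vector $y_k$ and an integer selector $\sigma_k$. Define $\mathcal Y$ by

$$\sigma_k\ge0,\qquad\sum_k\sigma_k\le1,\qquad\sigma_kl_k\le y_k\le\sigma_kh_k .$$

There are $2s+2$ selectors and $2s+5$ other variables, subject to $6s+13$ inequalities. A point of $\mathcal Y$ is either the origin or a choice of one check together with an integer point of its box.

The bi-affine function

$$\tilde E_k=E_k(x,y_k)-(1-\sigma_k)E_k(x,0)$$

equals $E_k$ when check $k$ is selected, and zero otherwise. Choose an integer $D>\max|E_k|$, where the maximum is over all checks and their domains, and put

$$f=\frac{\delta}{D+1/2}\sum_k\big(\tilde E_k+D\sigma_k\big).$$

The origin is the unique optimum. A point that selects check $k$ is near-optimal if and only if $E_k\le1/2$ at that point.

*Step 3: the upper levels.* Let $\sigma',\sigma''$ be the selectors of $E',E''$. Define

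$$
\begin{aligned}
F_i&=-\chi_i\pi+\kappa(\tilde E_i^++\tilde E_i^-)\qquad(i<s),\\
F_s&=-\pi+\kappa(\tilde E_s^++\tilde E_s^-)+18(2\tilde E'+\sigma')+18(2\tilde E''+\sigma'').
\end{aligned}
$$

The largest value of $E_i^\pm$ that does not exceed $1/2$ is $\|x_i\|$. At most one check is selected at a time, so

$$\bar F_i=-\chi_i\pi+\kappa\|x_i\|\quad(i<s),\qquad\bar F_s=-\pi+\max\{\kappa\|t\|,\Psi(x)\}.$$

Here $\Psi(x)$ is the maximum of zero and the numbers $18(2E+1)$, where $E$ runs over the values of $E'$ and $E''$ that are at most $1/2$. Since $2|\pi|<9=\kappa\tau$, the first assumption of Lemma 5 holds.

*Step 4: the response of level $s$.* Suppose that $\|x_i\|\le\tau$ for all $i<s$. Call an integer *legal* if it equals $a^\top b$ for some $b\in\mathcal B(\hat x_1,\dots,\hat x_{s-1})$. There are three cases.

- If $\|t\|>\tau$, then $\bar F_s>9-\pi\ge6$.
- If $\|t\|\le\tau$ and $\hat t$ is not legal, then $E'$ or $E''$ has a zero at $\hat x$ by Lemma 6. At $x$, the same point has a value in $[-\frac14,\frac14]$. Hence $\Psi(x)\ge9$ and $\bar F_s\ge6$.
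- If $\|t\|\le\tau$ and $\hat t$ is legal, then all values of $E'$ and $E''$ at $\hat x$ are nonzero integers. At $x$, each is at least $3/4$ or at most $-3/4$. Hence $\Psi(x)=0$ and $\bar F_s=-\pi+\kappa\|t\|$.

Legal integers exist and have objective value at most $3$. Moreover, $\kappa$ exceeds the slope $8/K$ of $\pi$. The unique optimal choice of level $s$ is therefore the largest legal integer. Its objective value is $-\pi$, and this value of $\pi$ is correct for $(\hat x_1,\dots,\hat x_{s-1})$.

The second assumption of Lemma 5 thus holds as well. Lemmas 2 and 5 give $\Sigma_s^P$-hardness. ∎

Theorems 3 and 4 differ because of the information needed from $\mathcal Y$. For an exact follower, the polynomially many vertices of the integer hull are enough. For a near-optimal follower, it matters which integer points lie below a moving hyperplane, and this is enough to express a quadratic congruence.

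## 6 Conclusion

In fixed dimension with bounded variables, tractable adversarial problems do not guarantee that near-optimality robustness preserves complexity, unless the polynomial hierarchy collapses. For integer linear problems, robustness adds one level in exactly one configuration and none in the others. For pricing problems, a positive tolerance at the bottom level alone takes the complexity from $\mathcal P$ to $\Sigma_s^P$-complete, for each fixed $s$. The hardness results rely on binary encoding, since with unary data the integer domains can be enumerated.

We leave open whether Theorem 4 holds with a number of bottom-level variables independent of $s$, and whether it holds when the upper-level objectives are linear.
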